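# ON OPTIMAL RATES OF CONVERGENCE, FOR ALMOST ALL DATA, IN NONLINEAR LEAST SQUARES PROBLEMS WITH NONZERO RESIDUAL

Claude

*Autonomous unpublished manuscript*

UDC 519.6

ABSTRACT. We ask how fast $\frac12\|G(x)-y\|^2$ can be minimized over a cube in $\mathbb R^n$, $n\ge2$, from $N$ exact values of $G$. The model $G$ is injective with a continuous Jacobian of full column rank, the solution is interior, and the residual may have any size. All rates are asymptotic in $N$ and concern almost every data vector $y$. If the weak second derivatives of $G$ lie in $L^q$ with $q>n$, in particular if the Jacobian is Lipschitz, a randomized secant type method reduces the error in the objective to $N^{-(1-o(1))N/(n+1)}$. For finite $q$ no method improves the constant $1/(n+1)$, and in the Lipschitz class none improves it by more than a factor 3. Superlinear convergence is still possible at $q=n$. If $q<n$ and the Jacobian is Hölder with exponent $p<1$, only a power of $N$ can be guaranteed, and we find its exact exponent.

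*Key words.* Nonlinear least squares problem, nonzero residual, secant type method, divided difference, Hölder condition, optimal rate of convergence.

## 1. Introduction

Our subject is the problem

$$\min_{x\in D} f(x):=\tfrac12F(x)^TF(x),\qquad F(x)=G(x)-y,\tag{1.1}$$

where $D=[0,1]^n$, the model $G$ takes values in $\mathbb R^m$, $m>n\ge2$, and $y$ is the data vector. For almost every $y$ the residual at the solution is nonzero.

Write $F(x,z)$ for the coordinatewise divided difference of first order and put $\mathbf 1=(1,\dots,1)^T$. Given a budget of $N$ evaluations, set

$$\Psi(x)=F(x,x+\tau\mathbf 1)^TF(x),\qquad \tau=e^{-N^2},\qquad \theta=N^{-1/2}\ln^4N,\qquad s=\lceil\ln N\rceil .$$

We study the secant type method that repeats the following cycle, which takes $x_0$ to $x_s$:

$$\begin{gathered}\ell=\|\Psi(x_0)\|,\qquad z_t=x_t+\theta^t\ell u_t,\qquad A=\Psi(z_0,z_0+\ell\mathbf 1),\\ x_{t+1}=z_t-A^{-1}\Psi(z_t),\qquad t=0,\dots,s-1.\end{gathered}\tag{1.2}$$

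The $u_t$ are independent and uniformly distributed in the unit ball. The first cycle starts from the best node of the finest uniform grid with at most $\sqrt N$ nodes. The method stops if a step is undefined or leaves $D$. The spacing $\ell$ is chosen as in Steffensen's method, and $A$ is reused as in Shamanskii's method [18].

Shakhno, Gnatyshyn and Iakymchuk [17] analysed a divided difference version of the Gauss–Newton method under generalized Lipschitz and Hölder conditions. At nonzero residual their Lipschitz theorem gives a linear rate and needs the residual to be small, like the classical theory [8] and later work such as [1]. The convergence assertion of their Hölder theorem fails at nonzero residual (Example 6.3).

Recent worst-case bounds for Gauss–Newton type methods at positive residual, under a Polyak–Łojasiewicz inequality, also correspond to a linear rate [20]. Superlinear convergence is known at nondegenerate solutions if the second derivatives are Lipschitz [7] or the gradient is semismooth [16]. Generic regularity of minimizers is known for semialgebraic problems [10].

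Here we determine what conditions of the kind used in [17] allow for almost all data, that is, with probability one when the data contain noise with a density. Let $E_N$ be the error in $f$ after $N$ evaluations. Assume that $G$ is injective, $G'$ is continuous and has full column rank, and the solution is interior. Then the following bounds hold, with arbitrary $\varepsilon>0$.

| Condition on $G$ | $E_N$ attained | $E_N$ that no method can guarantee |
|---|---|---|
| $G'$ Lipschitz | $N^{-(1-o(1))N/(n+1)}$ | $N^{-(3+\varepsilon)N/(n+1)}$ |
| $G''\in L^q$, $n<q<\infty$ | $N^{-(1-o(1))N/(n+1)}$ | $N^{-(1+\varepsilon)N/(n+1)}$ |
| $G''\in L^n$ | $E_N^{1/N}\to0$ | $N^{-(1+\varepsilon)N/(n+1)}$ |
| $G'$ Hölder with exponent $p<1$, and $G''\in L^q$, $1\le q<n$ | $N^{-\kappa}(\ln N)^{O(1)}$ | $N^{-\kappa-\varepsilon}$ |

The exponent in the last row is

$$\kappa=\frac{1+p}{(1-p)\min\{n-q,\ n/2\}}.\tag{1.3}$$

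The upper bounds need no starting approximation and no restriction on the residual. The lower bounds cover randomized methods and hold for arbitrarily small residuals. Thus the Lipschitz condition alone already permits superlinear convergence for almost all data, while below $q=n$ even linear convergence is lost.

## 2. Definitions and auxiliary lemmas

We denote by $\Omega(x,r)$ the closed Euclidean ball and by $|S|$ the Lebesgue measure of $S$. The positive constants $c,C$ may change from line to line.

A *model* is a map $G$ of class $C^1$ near $D$ such that, for some $\mu>0$,

$$\|G(x)-G(z)\|\ge\mu\|x-z\|,\qquad x,z\in D.\tag{2.1}$$

Equivalently, $G$ is injective and $G'$ has full column rank on $D$. We use two further conditions, each in a neighbourhood of $D$:

$$\|G'(x)-G'(z)\|\le L\|x-z\|^p,\tag{2.2}$$

$$\text{the weak second derivatives of }G\text{ belong to }L^q.\tag{2.3}$$

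After multiplication by a cutoff we regard $G$ as compactly supported in $\mathbb R^n$. For $q>1$, condition (2.3) means that $\|G'(x)-G'(z)\|\le(L(x)+L(z))\|x-z\|$ almost everywhere, with a function $L\in L^q$ [13]. The case $q=\infty$ is the Lipschitz condition. It includes the generalized Lipschitz condition with nondecreasing average used in [17].

Put $f_*=\min_Df$. Let $Y$ be the open set of data for which this minimum is not attained on the boundary of $D$.

**Definition 2.1** *The divided difference $F(x,z)$ is the matrix whose $j$-th column is*

$$\frac{F(x_1,\dots,x_j,z_{j+1},\dots,z_n)-F(x_1,\dots,x_{j-1},z_j,\dots,z_n)}{x_j-z_j}.$$

It uses $n+1$ values of $F$, including $F(x)$. The matrix $\Psi(x,z)$ is defined in the same way. Hence a cycle (1.2) costs $(n+1)(s+n+1)$ evaluations.

**Definition 2.2** *A method prescribes, for each budget $N$, at most $N$ points $z_1,z_2,\ldots\in D$. Each point is a measurable function of $N$, $y$, the preceding values of $G$ and a random seed. The error of the method is $E_N=\min_if(z_i)-f_*$.*

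This includes all iterative processes based on values of $F$, with unlimited memory. The words "with probability one" refer to the seed.

**Lemma 2.3** *[5, 6] Let $u\in W^{k,q}(\mathbb R^n)$ be continuous, $1<q<\infty$ and $kq>n$.*

*a) At almost every $x$ there is a polynomial $P$ of degree at most $k$ with $u(x+h)=P(h)+o(\|h\|^k)$.*

*b) On every cube $Q$ of side $\ell$ there is a polynomial $P$ of degree less than $k$ with $\sup_Q|u-P|\le C\ell^{k-n/q}\|u^{(k)}\|_{L^q(Q)}$.*

The next lemma uses the convex function of Asplund [2].

**Lemma 2.4** *For almost every $y$ the solution $x_*$ of (1.1) is unique, and for some $c=c(y)>0$*

$$f(x)-f_*\ge c\|x-x_*\|^2,\qquad x\in D.\tag{2.4}$$

*The solution depends measurably on $y$.*

*Proof.* The function $\varphi(y)=\max_D\big(\langle y,G\rangle-\frac12\|G\|^2\big)$ is convex and Lipschitz. By Alexandrov's theorem [11] it has a second order expansion at almost every $y$. For such $y$, all $x\in D$ and all $u$,

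$$\varphi(y)-(f(x)-f_*)+\langle u,G(x)\rangle\le\varphi(y+u)\le\varphi(y)+\langle u,\nabla\varphi(y)\rangle+C\|u\|^2 .$$

Optimizing in $u$ gives $f(x)-f_*\ge\|G(x)-\nabla\varphi(y)\|^2/(4C)$. Thus $G(x_*)=\nabla\varphi(y)$, and (2.1) gives all the assertions. □

Put $\hat G=(G,\frac12\|G\|^2)$, so that $f=\langle(-y,1),\hat G\rangle+\frac12\|y\|^2$. The map $\hat G$ inherits (2.2) and (2.3) from $G$. For a cube $Q$, let $3Q$ be the concentric cube three times as large. Let $\omega(Q)$ be the error of the best uniform affine approximation of $\hat G$ on $3Q$.

**Lemma 2.5** *Fix $R>0$. Let $Q$ be a cube of sufficiently small side $\ell$ with $3Q\subset D$. Consider the data $\|y\|\le R$ for which a solution lies in $Q$. They form a set of measure at most $C_R(\omega(Q)/\ell)^n$, and for each of them*

$$f-f_*\le C_R\,\omega(Q)\quad\text{on }Q.\tag{2.5}$$

*Proof.* Let $(Bx,\langle b,x\rangle)$ be the linear part of the best approximation. On $3Q$ the function $f$ differs by at most $(R+1)\omega(Q)$ from an affine function with gradient $b-B^Ty$. Since $f\ge f(x_*)$ on $\Omega(x_*,\ell)\subset3Q$,

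$$\|b-B^Ty\|\le2(R+1)\omega(Q)/\ell .$$

This implies (2.5). Since $\hat G\in C^1$, we have $\omega(Q)=o(\ell)$ uniformly, so by (2.1) all singular values of $B$ exceed $\mu/2$. The last inequality therefore confines an $n$-dimensional orthogonal projection of $y$ to a ball of radius $C\omega(Q)/\ell$. □

The exponent $n$ enters through the following fact. Its mechanism is that of the Alexandrov–Bony maximum principle, see [14].

**Lemma 2.6** *Let (2.3) hold with $q\ge n$, and let $|Z|=0$. Then $x_*\notin Z$ for almost every $y\in Y$.*

*Proof.* Enclose $Z\cap\operatorname{int}D$ in an open set $O\subset D$ of small measure. Take a Whitney decomposition of $O$ into cubes $Q$ such that the cubes $3Q$ lie in $O$ and have bounded overlap. By Lemmas 2.5 and 2.3b, the data $\|y\|\le R$ with a solution in $O$ have measure at most

$$C\sum_Q\int_{3Q}\|\hat G''\|^n\le C\int_O\|\hat G''\|^n .$$

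This tends to zero with $|O|$. □

We also need a simple case of Dorronsoro's square function estimate [9].

**Lemma 2.7** *Let $\Phi\in W^{1,2}(\mathbb R^n)$ be continuous and vector valued. Let $H_j$ be the convolution of $\Phi'$ with the centred Gaussian density of covariance $4^{-j}I$, and put*

$$b_j(x)^2=\|H_{j+1}(x)-H_j(x)\|^2+\frac{4^j}{|\Omega(0,2^{-j})|}\int_{\Omega(0,2^{-j})}\|\Phi(x+h)-\Phi(x)-H_j(x)h\|^2dh .$$

*Then $\sum_{j\ge0}b_j(x)^2<\infty$ for almost every $x$.*

*Proof.* Let $\rho_j(\xi)=\exp(-4^{-j}\|\xi\|^2/2)$. Then $\sum_j(\rho_{j+1}-\rho_j)^2\le1$. For $\|h\|\le2^{-j}$,

$$4^j\big|e^{i\langle\xi,h\rangle}-1-i\langle\xi,h\rangle\rho_j(\xi)\big|^2\le C\min\{4^{-j}\|\xi\|^4,\,4^j\},$$

and the sum of the right side over $j$ is at most $C\|\xi\|^2$. Plancherel's theorem gives $\int\sum_jb_j^2\le C\|\Phi'\|_{L^2}^2$. □

The last lemma adapts the cap covering argument of Ewald, Larman and Rogers [12] and Bárány and Larman [3].

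**Lemma 2.8** *Let $\Gamma_1,\dots,\Gamma_M$ be nonnegative convex functions on $\mathbb R^n$ whose differences are affine. Let $\eta>0$, $0<\delta<1$, $\lambda=8n+8$, and suppose that the sets $K_i=\{\Gamma_i\le2\eta\}$ lie in a ball $V$. Then, outside a set of measure at most $C(n,V)\delta$, every $v$ with $\min_i\Gamma_i(v)\le\eta$ admits an index $k$ and an ellipsoid $\mathcal E$ centred at zero such that*

$$|\mathcal E|\ge n^{-n}\delta^{n+1}/M,\qquad \Gamma_k\le\lambda\eta\ \text{ on }v+\mathcal E .$$

*Proof.* Discard the indices with $\min\Gamma_i>\eta$. Discard also those with $|K_i|\le\delta/M$, whose sets $K_i$ cover measure at most $\delta$. For the remaining indices John's theorem gives centred ellipsoids $\mathcal E_i$ and points $o_i$ with

$$o_i+\mathcal E_i\subset K_i\subset o_i+n\mathcal E_i .$$

Select a maximal family of indices $k$ for which the sets $o_k+\frac12\mathcal E_k$ are disjoint. Then $\sum_k|K_k|\le(2n)^n|V|$.

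For every remaining $i$ there are a selected $k$ and a point $u\in(o_i+\frac12\mathcal E_i)\cap K_k$. The affine function $a=\Gamma_k-\Gamma_i$ satisfies $a(u)\le2\eta$, and $a\ge-2\eta$ on $u+\frac12\mathcal E_i\subset K_i$. So its linear part is at most $8\eta$ in modulus on $\mathcal E_i$. Since $K_i\subset u+(n+\frac12)\mathcal E_i$, we obtain

$$K_i\subset K_k^+:=\{\Gamma_k\le\lambda\eta\}.$$

The homothety with ratio $1/\lambda$ about a point where $\Gamma_k\le\eta$ maps $K_k^+$ into $K_k$. Hence $\sum_k|K_k^+|\le C$. Exclude the shells $K_k^+\setminus\big((1-\delta)K_k^++\delta o_k\big)$, whose total measure is at most $C\delta$. Every other $v$ in question lies in some $(1-\delta)K_k^++\delta o_k$. By convexity $v+\delta\mathcal E_k\subset K_k^+$, and we take $\mathcal E=\delta\mathcal E_k$. □

## 3. Convergence of method (1.2)

**Theorem 3.1** *Let the model $G$ satisfy (2.3) with $n<q\le\infty$. Then for almost every $y\in Y$, with probability one, method (1.2) satisfies*

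$$E_N\le N^{-(1-o(1))N/(n+1)},\qquad N\to\infty.\tag{3.1}$$

*Proof.* We may take $q$ finite. Put $\Phi=\nabla f=\hat G'^{\,T}(-y,1)$. Apply Lemmas 2.3a and 2.7 to $\hat G'$. Their exceptional sets do not depend on $y$, so Lemma 2.6 applies to them. Thus for almost every $y\in Y$ we have (2.4) and

$$\Phi(x_*+h)=Hh+o(\|h\|),\qquad \sum_jb_j^2<\infty,\tag{3.2}$$

where $b_j$ and $H_j$ now refer to $\Phi$ at the point $x_*$. By (2.4), $H$ is invertible. Fix such a $y$. The constants below may depend on it, and $N$ is large.

By (2.4) the starting node tends to $x_*$ as $N\to\infty$. Let $r=\|x_0-x_*\|$ be the error at the start of a cycle. The point $x_0$ is evaluated and $f(x_0)-f_*\le Cr^2$. So (3.1) holds if ever $r<N^{-N}$, and we consider only the cycles before this happens. By Lemma 2.3b, $G'$ is Hölder with exponent $1-n/q$. Consequently

$$\|\Psi-\Phi\|\le C\tau^{1-n/q}\le N^{-1}\theta^sr.\tag{3.3}$$

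*Every cycle contracts.* By (3.2) and (3.3), $cr\le\ell\le Cr$ and $A=H+o(1)$, whatever the random vectors are. If $\|x_t-x_*\|\le r$, then $\|z_t-x_*\|\le Cr$, and

$$x_{t+1}-x_*=(I-A^{-1}H)(z_t-x_*)+o(r)=o(r).$$

These estimates are uniform for $r$ not exceeding the initial error. Hence all cycles are defined, and each at least halves the error.

*Almost all cycles contract strongly.* Put $r_t=\theta^tr$, and say that the cycle fails if $\|x_s-x_*\|>r_s$. We estimate the probability of failure conditionally on the preceding cycles.

Fix $C_1$ with $r+(1+\sqrt n)\ell\le C_1r$. Let $j_t$ be the largest integer with $2^{-j_t}\ge C_1r_t$, and put

$$S=\sum_{j=j_0}^{j_s}b_j,\qquad R_t(z)=\Psi(z)-H_{j_t}(z-x_*).$$

Suppose that $z$ is uniformly distributed in a ball of radius $\theta^t\ell$ contained in $\Omega(x_*,2^{-j_t})$. The two radii are comparable, so the definition of $b_j$ and (3.3) give

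$$\mathbb E\|R_t(z)\|^2\le C(S^2+N^{-2})r_t^2.\tag{3.4}$$

With $t=0$ this applies to each of the $n+1$ points that define $A$. Since also $\|H_{j_t}-H_{j_0}\|\le S$, we get $\mathbb E\|A-H_{j_t}\|^2\le C(S^2+N^{-2})$. If $\|x_t-x_*\|\le r_t$, then (3.4) applies to $z_t$, conditionally on $x_t$. Furthermore $\|A^{-1}\|\le C$ and

$$x_{t+1}-x_*=A^{-1}\big[(A-H_{j_t})(z_t-x_*)-R_t(z_t)\big].$$

Chebyshev's inequality yields

$$\mathbb P\big(\|x_t-x_*\|\le r_t,\ \|x_{t+1}-x_*\|>r_{t+1}\big)\le C\theta^{-2}(S^2+N^{-2}).$$

So the conditional probability $\pi$ of failure is at most $Cs\theta^{-2}(S^2+N^{-2})$.

The sum $S$ has at most $C\ln^2N$ terms. The index $j_0$ increases strictly from cycle to cycle, so each $b_j$ occurs in at most $C\ln^2N$ cycles. Number the cycles by $k$. The Cauchy–Schwarz inequality and (3.2) show that always

$$\sum_k\pi_k\le C\theta^{-2}\ln^5N=CN/\ln^3N .$$

Let $I_k$ indicate failure of the $k$-th cycle. The partial products of $\exp(I_k-2\pi_k)$ form a supermartingale. Therefore

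$$\mathbb P\Big(\sum_kI_k\ge N/\ln^2N\Big)\le\exp\big(CN/\ln^3N-N/\ln^2N\big),$$

which is summable in $N$. With probability one, for all large $N$, fewer than $N/\ln^2N$ cycles fail.

The budget allows $(1+o(1))N/((n+1)s)$ cycles. Hence the last cycle starts with $r\le\theta^{(1-o(1))N/(n+1)}$. Since $\theta^2=N^{-1+o(1)}$ and $E_N\le Cr^2$, estimate (3.1) follows. □

At the endpoint $q=n$ the first relation in (3.2) is no longer available, and we interpolate $f$ itself.

**Theorem 3.2** *There is a deterministic method such that $E_N^{1/N}\to0$ for every model satisfying (2.3) with $q\ge n$ and almost every $y\in Y$.*

*Proof.* By Lemmas 2.3a, 2.4 and 2.6, for almost every $y\in Y$,

$$f(x_*+h)=f_*+\tfrac12h^THh+o(\|h\|^2)$$

with $H$ positive definite. Given $x$ and $\ell$, interpolate $f$ by a quadratic polynomial at the points $x+\ell\xi$, where the $\xi_i$ are nonnegative integers with sum at most 2. Let $x^+$ be its stationary point.

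Suppose that $\xi_*=(x_*-x)/\ell$ has norm at most 1. As $\ell\to0$, the values $\ell^{-2}(f(x+\ell\xi)-f_*)$ differ by $o(1)$ from $\frac12(\xi-\xi_*)^TH(\xi-\xi_*)$. Hence $\|x^+-x_*\|=o(\ell)$. For fixed $\vartheta\in(0,1)$ and small initial $\ell$, the iteration $(x,\ell)\mapsto(x^+,\vartheta\ell)$ therefore preserves the inequality $\|x-x_*\|\le\ell$.

Use the same grid as before, and let $\nu$ be its mesh. By (2.4) its best node is within $C\nu$ of $x_*$. Start there with $\ell=\sqrt\nu$. For each $i=1,2,\dots$ run the iteration with $\vartheta=\exp(-4^i)$ and a budget of $\lfloor2^{-i-1}N\rfloor$ evaluations. For every fixed $i$ this gives $\limsup N^{-1}\ln E_N\le-c2^i$, with $c$ depending only on $n$. □

## 4. Optimality of the rate of convergence

Fix $0<\alpha\le1$. Both lower bounds use models of the form

$$G(x)=(x,g(x)),\qquad |g|,\ \|\nabla g\|\le\frac{\alpha}{100n}\ \text{ on }\mathbb R^n,\tag{4.1}$$

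and data from the box $Y_\alpha=\{(v,-t):v\in[\frac13,\frac23]^n,\ \alpha\le t\le2\alpha\}$. Then

$$f(x)=\tfrac12\|x-v\|^2+\tfrac12(t+g(x))^2 .$$

Comparison with $f(v)$ shows that every minimizer over $\mathbb R^n$ is at distance less than $\frac13$ from $v$. Thus $Y_\alpha\subset Y$, and $\alpha/2\le\|F(x_*)\|\le3\alpha$. If $m>n+1$, we append zero components to $G$ and let the extra data range over $[0,\alpha/m]$. This only adds a constant to $f$.

**Theorem 4.1** *For every method and every $\varepsilon>0$ there is a model (4.1), satisfying (2.3) for all finite $q$, such that for almost every $y\in Y_\alpha$, with probability one,*

$$E_N>N^{-(1+\varepsilon)N/(n+1)}\quad\text{for infinitely many }N.$$

*With $3+\varepsilon$ in place of $1+\varepsilon$, the model can be taken of class $C^2$.*

*Proof.* We choose $g$ at random. Let $\chi$ be smooth, supported in $[-2,2]^n$ and equal to 1 near $[0,1]^n$. For $\gamma>\frac12$ put

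$$g(x)=\sigma\sum_{j\ge1}j^{-\gamma}4^{-j}\sum_{k\in\{0,\dots,2^j\}^n}\chi(2^jx-k)\big(\xi^0_{jk}+\langle\xi_{jk},2^jx-k\rangle\big),$$

where $(\xi^0_{jk},\xi_{jk})$ are independent standard Gaussian vectors in $\mathbb R^{n+1}$.

Almost surely the largest coefficient at level $j$ is $O(\sqrt j)$. So the series converges in $C^1$, and in $C^2$ if $\gamma>\frac32$. At each point, the second derivatives of its partial sums are centred Gaussian variables with variance at most $C\sum j^{-2\gamma}$. By Fatou's lemma and weak compactness, $g\in W^{2,q}$ almost surely for every finite $q$. Choose $\sigma>0$ so small that the event $\mathcal G$ on which (4.1) holds has positive probability.

*The uncertainty left by $n$ nearby values.* Fix $y$, the seed and $N$. We may assume that the method uses $N$ distinct points. Let $j=j_i\ge1$ be the least integer for which $\Omega(z_i,3\sqrt n\,2^{-j})$ contains at most $n$ earlier points, and put $k=\lfloor2^jz_i\rfloor$.

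The support of $\chi(2^jx-k)$ lies in this ball. Choose a hyperplane through the earlier points in this support, or through $z_i$ if there are none. Write it as $a+\langle w,2^jx-k\rangle=0$, where $\|w\|=1$ and $|a|\le2\sqrt n$. The unit direction $(a,w)/\sqrt{1+a^2}$ in the coefficients with index $(j,k)$ corresponds to a function $\phi$. It vanishes at all earlier points and satisfies

$$\partial_w\phi(z_i)\ge cj^{-\gamma}2^{-j},\qquad |\phi(z_i)|\le3\sqrt n\,\partial_w\phi(z_i).$$

The conditional law of a Gaussian element, given adaptively chosen linear observations, is the same as if those observations had been fixed in advance [19, Ch. 6]. Given the earlier values, we can therefore write $g=g^\perp+\zeta\phi$, where $\zeta$ is standard Gaussian and independent of $g^\perp$. For fixed $g^\perp$, the event $\mathcal G$ is an interval of values of $\zeta$. On this interval

$$\frac{d}{d\zeta}\,\partial_wf(z_i)=\big((t+g)\,\partial_w\phi+\phi\,\partial_wg\big)(z_i)\ge cj^{-\gamma}2^{-j}.$$

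Put $X_i=\ln_+\big(j_i^{-\gamma}2^{-j_i}/\|\nabla f(z_i)\|\big)$ on $\mathcal G$, and $X_i=0$ elsewhere. The last inequality gives $\mathbb P(X_i>u)\le Ce^{-u}$ for $u\ge0$. By Jensen's inequality, $\mathbb E\exp\big(\frac1{2N}\sum_iX_i\big)\le C$. Thus

$$\sum_{i=1}^NX_i\le4N\ln\ln N\tag{4.2}$$

fails with probability at most $C/\ln^2N$.

By the Borel–Cantelli lemma and Fubini's theorem we can fix $g$, satisfying (4.1) and the required regularity, with the following property. For almost all data in $Y_\alpha$ and almost all seeds, (4.2) holds whenever $N$ is a large power of 2. For almost every $y$ we also have (2.4) and, by (3.2), $\|\nabla f(x)\|\le C\|x-x_*\|$ on $D$.

*The total progress.* Put $u_i=1+\ln(\sqrt n/\|z_i-x_*\|)\ge1$, and place $n+1$ ones in front of this sequence. Let $U_i$ be the $(n+1)$-th largest entry preceding $u_i$. We claim that

$$u_i\le U_i+\gamma\ln U_i+X_i+C.\tag{4.3}$$

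This is clear if $u_i\le U_i+\ln2$. Otherwise put $R=\sqrt n\,e^{1-U_i}$. At most $n$ earlier points are closer than $R$ to $x_*$, and $\|z_i-x_*\|<R/2$. So $\Omega(z_i,R/2)$ contains at most $n$ earlier points, which gives $j_i\ln2\le U_i+C$. Now (4.3) follows from

$$C\|z_i-x_*\|\ge\|\nabla f(z_i)\|\ge e^{-X_i}j_i^{-\gamma}2^{-j_i}.$$

When $u_i$ is appended, the sum of the $n+1$ largest entries increases by $(u_i-U_i)_+$. Let $U$ be the $(n+1)$-th largest entry of the whole sequence, so that $U_i\le U$. By (4.2) and (4.3),

$$(n+1)U\le N(\gamma\ln U+4\ln\ln N+C).$$

It follows that $U\le N^{1+o(1)}$, and then that $U\le(\gamma+o(1))N\ln N/(n+1)$. By (4.2) and (4.3) the same bound holds for $\max_iu_i$. Finally, (2.4) gives

$$E_N\ge N^{-(2\gamma+o(1))N/(n+1)}$$

along the powers of 2. Take $\gamma$ close to $\frac12$ for the first assertion, and slightly above $\frac32$ for the second. □

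## 5. Convergence under the Hölder condition

For $q<n$ we use a search on dyadic cubes. Put $J=\lceil\ln^2N\rceil$ and $W=\lfloor N/(2^nJ)\rfloor$. Starting from $D$, repeat the following step $J$ times: split every retained cube into $2^n$ equal cubes, evaluate $f$ at their centres, and retain the $W$ cubes with the smallest values (all of them, if there are fewer).

This is a constant-width form of the search in [4]. The case $q\le n/2$ of the next theorem is the near-optimality count of Munos [15], combined with Lemma 2.4. The improvement for $q>n/2$ rests on Lemma 2.8.

**Theorem 5.1** *Let the model $G$ satisfy (2.2) and (2.3) with $0<p<1$ and $1\le q<n$. Then for almost every $y\in Y$ and all large $N$ the search satisfies*

$$E_N\le C(y)\big(N^{-1}\ln^{6n+8}N\big)^{\kappa},\tag{5.1}$$

*where $\kappa$ is given by (1.3). For $q\le n/2$, condition (2.3) is not needed.*

*Proof.* Restrict the data to $\|y\|\le R$. For a dyadic cube $Q$ of side $\ell=2^{-j}$, let $\eta(Q)$ be the least integer power of 2 that is at least $C_R\omega(Q)+\ell^2$. By (2.2),

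$$\ell^2\le\eta(Q)\le C\ell^{1+p}.\tag{5.2}$$

So $\eta(Q)$ takes $O(j)$ values at level $j$. Let $Q_j$ be nested dyadic cubes containing $x_*$, and put $\eta_j=\eta(Q_j)$. By (2.5), $f\le f_*+\eta_j$ on $Q_j$ for large $j$. Let $n_j$ be the number of centres of level $j$ at which $f\le f_*+\eta_j$. We claim that, for almost every $y\in Y$ and all large $j$,

$$n_j\le Cj^{3n+3}(\eta_j/\ell^2)^d,\qquad d=\min\{n-q,\,n/2\}.\tag{5.3}$$

For $q\le n/2$ this follows at once from (2.4). Let $q>n/2$. Lemma 2.3b gives $\sum_Q\eta(Q)^q\le C\ell^{2q-n}$, where the sum is over level $j$. Hence the number $M$ of cubes of this level with a given value $\eta(Q)=\eta$ satisfies

$$M\le C\ell^{2q-n}\eta^{-q}.\tag{5.4}$$

Take a closed ball $X\subset\operatorname{int}D$ near which some $n$ components of $G$ form a bi-Lipschitz diffeomorphism $P$. Let $X'$ be the concentric open ball of half the radius. Countably many such balls $X'$ cover $\operatorname{int}D$, so we may assume $x_*\in X'$. Let $v\in\mathbb R^n$ be the part of $y$ corresponding to $P$, and fix the other components. For $x\in X$ put

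$$\Gamma_x(v)=f(x)-\min_Xf .$$

These functions of $v$ are convex and nonnegative. The difference $\Gamma_x-\Gamma_z$ is affine with gradient $P(z)-P(x)$. For $x\in X'$ the set $P(X)$ contains a ball of fixed radius about $P(x)$, so $\Gamma_x(v)\ge c\|v\|-C$.

For each pair $(j,\eta)$, apply Lemma 2.8 with $\delta=j^{-3}$ to the functions $\Gamma_z$, where $z$ runs over the centres of the cubes $Q\subset X'$ of level $j$ with $\eta(Q)=\eta$. The exceptional sets of level $j$ have total measure $O(j^{-2})$. Almost every $v$ therefore belongs to only finitely many of them.

Take such a $v$, for which also (2.4) holds and $x_*\in X'$. Let $j$ be large and $\eta=\eta_j$. Then $Q_j\subset X'$, and by (2.4) the set $S=\{x\in D:f(x)\le f_*+\eta\}$ lies in $X$. Lemma 2.8 gives a centre $z$ and an ellipsoid $\mathcal E$ with $\Gamma_z\le\lambda\eta$ on $v+\mathcal E$.

For $x\in S$, the affine function $\Gamma_x-\Gamma_z$ is at most $\eta$ at $v$ and at least $-\lambda\eta$ on $v+\mathcal E$. Consequently

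$$P(S)\subset P(z)+(\lambda+1)\eta\,\mathcal E^\circ,$$

where $\mathcal E^\circ$ is the polar ellipsoid. The ellipsoid on the right has volume at most $Cj^{3n+3}M\eta^n$. It contains $P(Q_j)$, and hence a ball of radius $c\ell$. The images of distinct centres are at least $c\ell$ apart. Comparing volumes in the doubled ellipsoid gives

$$n_j\le Cj^{3n+3}M(\eta/\ell)^n .$$

Together with (5.4) and Fubini's theorem, this proves (5.3).

If the search retains all of $Q_1,\dots,Q_J$, then $E_N\le C2^{-J(1+p)}$, which implies (5.1). Otherwise let $Q_j$ be the first cube discarded. Its centre has been evaluated, and $2^{jn}>W$, so $j$ is large. Thus $E_N\le\eta_j$ and $n_j>W$. By (5.2), $\eta_j/\ell^2\le C\eta_j^{-(1-p)/(1+p)}$. Now (5.3) gives $W\le CJ^{3n+3}\eta_j^{-1/\kappa}$, and (5.1) follows. □

**Theorem 5.2** *Let $0<p<1$, $1\le q<n$, $0<\alpha\le1$ and $\varepsilon>0$. For every method there is a model (4.1), satisfying (2.2) and (2.3), such that for almost every $y\in Y_\alpha$, with probability one,*

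$$E_N>N^{-\kappa-\varepsilon}\quad\text{for infinitely many }N.$$

*This remains true if every evaluation also returns the Jacobian.*

*Proof.* We build $g$ from nested wells in random positions. Choose $p'\in(p,1)$ and $a>0$ with

$$a(2q-n)<n-q.\tag{5.5}$$

Let $\psi(\xi)=\exp\big(1-1/(1-9\|\xi\|^2)\big)$ for $\|\xi\|<\frac13$, and $\psi=0$ elsewhere. Note that $\|\nabla\psi(\xi)\|\ge18\psi(\xi)\|\xi\|$. With large constants $C_0$, $C_1$, $\Lambda_0$, chosen in this order, define for $k\ge1$

$$M_k=\lceil\Lambda_{k-1}^a\rceil,\qquad \Lambda_k=C_0M_k^2\Lambda_{k-1},\qquad w_k=\Lambda_k^{-1/(1-p')},$$

$$d_k=\Lambda_kw_k^2=w_k^{1+p'},\qquad S_k=M_kw_k,\qquad r_k=C_1w_k/M_k .$$

Start with $g_0=0$ and $\mathcal A_0=D$. At level $k$, tile $\mathbb R^n$ by cubes of side $S_k$. In every tile that meets $\mathcal A_{k-1}$, choose independently and uniformly one of its $M_k^n$ subcubes of side $w_k$. Let $\mathcal C_k$ be the set of centres of the chosen subcubes, and put

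$$g_k(x)=g_{k-1}(x)-d_k\sum_{z\in\mathcal C_k}\psi\Big(\frac{x-z}{w_k}\Big),\qquad \mathcal A_k=\bigcup_{z\in\mathcal C_k}\Omega(z,r_k),\qquad g=\lim g_k .$$

The balls $\Omega(z,w_k/3)$, $z\in\mathcal C_k$, are disjoint. We call them the wells of level $k$. Since $w_{k+1}\le w_k/M_{k+1}^2$, we have $S_{k+1}\le r_k$. Thus every tile used at level $k+1$ lies within $(1+\sqrt n)r_k\le w_k/3$ of a point of $\mathcal C_k$. In particular, $g=g_{k-1}$ outside the wells of level $k$.

*Regularity.* The term $g_k-g_{k-1}$ has $C^{1,p}$ norm at most $Cw_k^{p'-p}$. For large $\Lambda_0$ this gives (2.2) and (4.1), for $g$ and for all $g_k$. Let $V_k$ be the total volume of the tiles used at level $k$. Then $V_1\le C$ and

$$V_{k+1}\le CV_k(r_k/S_k)^n\le CV_k(\Lambda_{k-1}/\Lambda_k)^n .$$

Hence $V_k\le C^k(\Lambda_0/\Lambda_{k-1})^n$, and

$$\|(g_k-g_{k-1})''\|_{L^q}^q\le C\Lambda_k^qV_kM_k^{-n}\le C^k\Lambda_0^n\,\Lambda_{k-1}^{\,q-n+a(2q-n)} .$$

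The exponent is negative by (5.5), and $\Lambda_k$ grows doubly exponentially. So these norms are summable, and (2.3) holds.

*The wells capture the solution for all data.* Fix $y\in Y_\alpha$, and let $f_k$ be the objective formed with $g_k$. Its Hessian is bounded by $C\Lambda_k$. In this part of the proof the constants $C$ depend only on $n$ and $\alpha$. We show by induction that all minimizers of $f_k$ lie in $\mathcal A_k$, which is clear for $k=0$, and that

$$\min f_k\le\min f_{k-1}-\alpha d_k/4.\tag{5.6}$$

In a well of level $k$ with centre $z$, and with $\psi$ evaluated at $(x-z)/w_k$,

$$\tfrac12\alpha d_k\psi\le f_{k-1}(x)-f_k(x)\le3\alpha d_k\psi .\tag{5.7}$$

A minimizer of $f_{k-1}$ lies in one of the tiles used at level $k$. At the point of $\mathcal C_k$ in this tile, $f_{k-1}$ exceeds its minimum by at most $C\Lambda_{k-1}S_k^2=Cd_k/C_0$. For large $C_0$, (5.7) gives (5.6).

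Now let $x$ minimize $f_k$. By (5.6) and (5.7), $x$ lies in a well of level $k$, with $\psi\ge\frac1{12}$ and $f_{k-1}(x)-\min f_{k-1}\le3\alpha d_k$. The Hessian bound then gives $\|\nabla f_{k-1}(x)\|\le C\sqrt{\Lambda_{k-1}d_k}$. The equation $\nabla f_k(x)=0$ reads

$$(t+g_k)\frac{d_k}{w_k}\nabla\psi=\nabla f_{k-1}-d_k\psi\nabla g_{k-1}.$$

It follows that $\|\nabla\psi\|\le C\sqrt{\Lambda_{k-1}/\Lambda_k}\le C/M_k$. So $x$ is within $Cw_k/M_k$ of the centre of its well. This is at most $r_k$ for large $C_1$, and the induction is complete.

*The method misses the wells.* Put $N_k=\lfloor M_k^n/k^2\rfloor$. Fix $y$, the seed and the levels below $k$, and run the method with budget $N_k$ on $g_{k-1}$. Each of its points lies in a well of level $k$ with probability at most $M_k^{-n}$. With probability at least $1-k^{-2}$, none does.

In that case $g=g_{k-1}$ near all these points, so the run on $g$ is identical, with or without Jacobians. Since $f\le f_k$, (5.6) gives $E_{N_k}\ge\alpha d_k/4$. By the Borel–Cantelli lemma and Fubini's theorem, there is a realization of $g$ for which this holds for all large $k$, for almost all data and seeds. Finally,

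$$\lim_{k\to\infty}\frac{\ln(1/d_k)}{\ln N_k}=\frac{1+p'}{1-p'}\cdot\frac{1+2a}{na}.$$

Let $p'$ decrease to $p$. Let $a$ increase to $(n-q)/(2q-n)$ if $q>n/2$, and to infinity otherwise. The right side tends to $\kappa$, so it can be made smaller than $\kappa+\varepsilon$. □

## 6. Corollaries

By (2.4), for almost every $y$ the best evaluated point lies within $C\sqrt{E_N}$ of $x_*$. So each upper bound above also bounds the error in $x$. Solving (3.1) for $N$ gives the first corollary.

**Corollary 6.1** *Let the model have a Lipschitz Jacobian. For almost every $y\in Y$, with probability one, method (1.2) finds a point with $f(x)-f_*\le\varepsilon$ with a budget of*

$$(n+1+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

*evaluations, as $\varepsilon\to0$. The leading term depends neither on the residual nor on the constants $L$ and $\mu$.*

Theorems 3.2 and 5.2 give the second.

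**Corollary 6.2** *Let $0<p<1$ and $1\le q\le\infty$. For the class of models satisfying (2.2) and (2.3), the following are equivalent:*

1) *some method has $\limsup E_N^{1/N}<1$, with probability one, for every model and almost every $y\in Y$;*
2) *some deterministic method has $E_N^{1/N}\to0$ for every model and almost every $y\in Y$;*
3) *$q\ge n$.*

**Example 6.3** Let $F(x)=(x,\ \alpha+|x|^{1+p})^T$ for $x\in\mathbb R$, where $\alpha>0$ and $0<p<1$. The solution is $x_*=0$, and the hypotheses of [17, Theorem 6.1] hold in a small interval about it. The choice $\alpha_n=0$ of the parameter in [17], which is admissible there, gives the iteration

$$x^+=-\frac{d\,(\alpha-p|x|^{1+p})}{1+d^2},\qquad d=(1+p)|x|^p\operatorname{sgn}x .$$

For all small $x\ne0$ we have $|x^+|>|x|$. An orbit can therefore tend to the solution only by landing on it, which happens for at most countably many starting points. Thus the convergence assertion of that theorem fails at nonzero residual. The example does not concern its zero residual case. By Theorem 5.2, for $n\ge2$ no change of method restores a linear rate under the Hölder condition alone.

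## 7. Conclusion

For injective models of full rank, interior solutions and almost all data, the attainable rate of convergence is decided by the regularity of the model, whatever the size of the residual. For $n<q<\infty$ the optimal error is $N^{-(1+o(1))N/(n+1)}$, and the secant type method (1.2) attains it. Superlinear convergence is possible down to $q=n$. Below this value, for Hölder Jacobians, the optimal error is a power of $N$ with exponent (1.3).

Three points remain open: the best constant in the Lipschitz class, which lies between $1/(n+1)$ and $3/(n+1)$; the exact superlinear rate at $q=n$; and the need for the logarithm in (5.1). The results assume exact arithmetic and fixed $n$. They do not bound the budget from which the asymptotic rates take effect.
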